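# Sampling returning walks on hyperbolic groups using a multiscale decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

A returning walk is a walk in a Cayley graph that starts and ends at the identity. A natural Markov chain on such walks erases $k$ consecutive steps and resamples them. On a regular tree this chain is rapidly mixing, and the known arguments rely on exact Catalan enumeration. We prove that it is rapidly mixing on every non-elementary hyperbolic group, with every finite symmetric generating set, once $k$ exceeds a constant. For even lengths, this holds with any fixed weight $\lambda>0$ on returns to the identity at even times. It also holds for unweighted walks of length $n$ between any two points at distance at most $(1-\varepsilon)n$, with $k$ depending on $\varepsilon$. The degree of the polynomial bound depends on the group and the other fixed parameters. The main ingredient is a way to shrink every returning walk to a point that loses only a constant factor in congestion at each scale.

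## 1. Introduction

### 1.1. The model

Let $\Gamma$ be a group with identity $e$ and a finite generating set $S=S^{-1}$. A word over $S$ describes a walk in the Cayley graph. Write $\Omega_n(g)$ for the set of walks of length $n$ from $e$ to $g$, $W_n(g)$ for their number, and $|g|$ for the distance from $e$ to $g$. The elements of $\Omega_n(e)$ are the *returning walks*, and $W_n(g)/|S|^n$ is the heat kernel of simple random walk.

For a returning walk $\gamma$ of even length $n$, let $N(\gamma)$ count the even times $t\in(0,n]$ with $\gamma(t)=e$. When the Cayley graph is bipartite, these are all of the returns. The Gibbs measure $\pi$ gives $\gamma$ probability proportional to $\lambda^{N(\gamma)}$, so the identity is adsorbing when $\lambda>1$. For general endpoints we take $\pi$ to be uniform.

Martin and Randall [14] observed that a returning walk on a regular tree is an adsorbing staircase walk with labeled steps. Their theorem that the mountain/valley chain mixes rapidly therefore gives a way to sample these walks. The local chain acting on the labeled walks themselves is the pair-flip model, for which Caha and Nagaj [4] obtained an inverse polynomial spectral gap. Related chains on Catalan structures were analyzed in [2, 5]. These arguments use exact counting formulas, for example to remove a leaf from a random tree while keeping the tree uniform.

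Such formulas are special to trees and their close relatives. Unless $\Gamma$ is virtually free, its returning walks do not form a context-free language [15]. This is already the case for the fundamental group of a closed surface of genus two. Local Markov chains, however, make sense in every group. Elder, Rechnitzer and Janse van Rensburg [7] use a chain on words of variable length to study cogrowth numerically. Balasubramanian, Gopalakrishnan, Khudorozhkov and Lake [1] study chains on words of fixed length as models of thermalization, and bound their mixing times from below using the Dehn function.

The hyperbolic groups are those whose Dehn function is linear, so they are the first place to look for upper bounds. Dehn's algorithm joins any two returning walks by a short sequence of local moves. Short paths do not exclude bottlenecks, though, and we know of no earlier polynomial mixing bound even for a surface group of genus two.

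### 1.2. Our results

Throughout, $\Gamma$ is a non-elementary hyperbolic group: its Cayley graph has slim triangles, and it is neither finite nor virtually cyclic. Let $\mathcal M_k$ be the heat bath chain on windows of $k$ steps, defined in section 2. Let $\tau(\alpha)$ be the number of steps needed to come within total variation distance $\alpha\in(0,1)$ of $\pi$ from the worst starting state.

**Theorem 1.1** *There is $k_0=k_0(\Gamma,S)$ with the following property. For every $k\ge k_0$ and $\lambda>0$ there is $C$ such that, for all even $n\ge2$, the chain $\mathcal M_k$ on $\Omega_n(e)$ satisfies*
$$\tau(\alpha)\le n^C\log(2/\alpha).$$

**Theorem 1.2** *Let $\pi$ be uniform and $0<\varepsilon\le1/2$. There is $k_0=k_0(\Gamma,S,\varepsilon)$ with the following property. For every $k\ge k_0$ there is $C$ such that the same bound holds on every nonempty $\Omega_n(g)$ with $n\ge2$ and $|g|\le(1-\varepsilon)n$.*

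**Corollary 1.3** *For fixed $\Gamma,S,\varepsilon$, there is a fully polynomial randomized approximation scheme for $W_n(g)$ in the range $|g|\le(1-\varepsilon)n$, with $n$ given in unary.*

The exponent $C$ depends on the fixed data, and we do not estimate it. Some hypothesis on the group and some hypothesis on the endpoint are both necessary; see section 7.4.

As in [2, 5], we connect two returning walks by shrinking one while growing the other. The difficulty is to shrink walks so that no intermediate walk is used too often. Removing backtracks from left to right fails, because it leaves long geodesic stretches that many walks share. A recursive scheme, similar to the tree separator method of [13], does better: remove a piece containing a constant fraction of the walk, and continue. But to undo the removal of a piece of length about $m$, one must be told where it was. Paying a power of $m$ at every scale gives only $n^{O(\log n)}$.

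We remove pieces that are *minimal* among those of length at least $m$. For a suitable $m$ in each dyadic range, these pieces have total weight $O(1/m)$, which cancels the cost of their location. Section 4 proves this estimate from two results of Gouëzel [10]. Section 5 builds the shrinking procedure, and sections 6 and 7 deduce the theorems.

## 2. A Markov chain on $\Omega_n(g)$

Two words are *equivalent* if they have the same product in $\Gamma$, and a word is *closed* if its product is $e$. A *factor* is a block of consecutive letters. We write $|w|$ for the length of a word and $r(w)$ for the distance between the ends of its walk.

**One step of $\mathcal M_k$:**

1. With probability $1/2$, do nothing.
2. Otherwise choose $i$ uniformly from $\{0,\dots,n-k\}$.
3. Replace letters $i+1,\dots,i+k$ by an equivalent word of length $k$, chosen with probability proportional to the value of $\pi$ at the resulting walk.

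If $n<k$, the window is the whole walk. The chain is reversible with respect to $\pi$. Every replacement of a factor of length at most $k$ by an equivalent word of the same length has probability $\Omega(1/n)$.

We may assume that the Cayley graph is bipartite. To see this, pass to the subgroup of $\Gamma\times\mathbb Z/2$ generated by $S\times\{1\}$, and replace $g$ by $(g,n\bmod 2)$. This group is again non-elementary hyperbolic, and the state space, weights and chain are unchanged. The distance to the endpoint grows by at most a constant. For large $n$ this is absorbed by halving $\varepsilon$, and any bounded range of $n$ is covered by increasing $k_0$.

Fix an integer $\kappa$, whose size is specified below. A *reduction* replaces a non-geodesic factor of length at most $\kappa$ by an equivalent geodesic word. It shortens the word by an even number between $2$ and $\kappa$. A word admitting no reduction is *taut*.

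Fix $s_0\in S$. For a word $w$ with product $g$ and length at most $n$, put
$$\mathrm{pad}(w)=w\,(s_0s_0^{-1})^{(n-|w|)/2}\in\Omega_n(g).$$

**Lemma 2.1** *Let $k\ge\kappa\ge3$, and let $w'$ be obtained from $w$ by a reduction. Then $\mathrm{pad}(w)$ and $\mathrm{pad}(w')$ are joined by $O(n)$ transitions of $\mathcal M_k$. Each intermediate state is obtained from $w'$ by inserting at most $\kappa/2$ pairs $s_0s_0^{-1}$ and then padding.*

**Proof.** In one transition, replace the factor by the geodesic word followed by the required number of pairs. Then carry the pairs to the right end using the moves $s_0s_0^{-1}s\to s\,s_0s_0^{-1}$. □

## 3. Mixing machinery

Constants denoted by $C$ or implied by $O(\cdot)$ may depend on $\Gamma,S,\kappa,k,\lambda,\varepsilon$, but not on $n$ or $g$.

### 3.1. Canonical paths

**Theorem 3.1** [6, 16] *Let $P$ be a finite reversible chain with holding probabilities at least $1/2$. Join each ordered pair of states $(u,v)$ by a simple path of at most $\ell$ transitions. Suppose that, for every transition $(x,y)$, the sum of $\pi(u)\pi(v)$ over the paths using it is at most $R\,\pi(x)P(x,y)$. Then*
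$$\tau(\alpha)\le \Big\lceil R\,\ell\,\log\frac1{\alpha\min_x\pi(x)}\Big\rceil.$$

In our setting $\log(1/\min\pi)=O(n)$, and cycles can be erased from paths. It therefore suffices to find paths of polynomial length such that every state $\eta$ satisfies
$$\sum_{(\gamma,\gamma'):\ \text{the path visits }\eta}\pi(\gamma)\pi(\gamma')\le n^{O(1)}\pi(\eta).\tag{1}$$

### 3.2. Hyperbolic geometry

Let $d$ be the distance in the Cayley graph, and let $(x|y)_v=\frac12\big(d(v,x)+d(v,y)-d(x,y)\big)$. For a large enough integer $\delta\ge1$, the following hold [3, III.H.1.6, 1.13 and 1.22].

**(H1)** Each vertex on one side of a geodesic triangle is within $\delta$ of a vertex on another side. Also, $(x|y)_v\ge\min\{(x|u)_v,(u|y)_v\}-\delta$ for all $x,y,u,v$.

**(H2)** Each vertex of a geodesic is within $\delta\log_2L+2$ of any walk with the same ends and length at most $L$, where $L\ge1$.

**(H3)** If $\kappa\ge8\delta+2$, every taut word satisfies
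$$r(w)\ge\frac{\kappa-1-4\delta}{\kappa-1+4\delta}\,|w|-2\delta.$$

We always take $k\ge\kappa\ge8\delta+2$. A taut word then satisfies
$$|w|\le3r(w)+6\delta.\tag{2}$$
A closed taut word has length at most $6\delta\le\kappa$, so it is geodesic and hence empty. It follows that a taut walk never visits a vertex twice.

### 3.3. Counting walks

Let $\beta=\lim_m W_{2m}(e)^{1/2m}>1$. Give a word the weight $\mathrm{wt}(w)=\beta^{-|w|}$, and give a set of words the sum of their weights. We use Gouëzel's local limit theorem and his pre-Ancona estimate at the spectral radius.

**Theorem 3.2** [10, Theorem 1.1 and §2]

*(i) For even $m\ge0$, the ratio of $W_m(e)$ to $\beta^m(m+1)^{-3/2}$ lies between two positive constants.*

*(ii) For every $K>1$, the following holds for all large integers $t$. Suppose $x,v,y$ lie in this order on a geodesic, with $d(x,v)$ and $d(v,y)$ in $[t,100t]$. Then the walks from $x$ to $y$ that avoid the ball $B(v,t)$ have total weight at most $K^{-t}$.*

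## 4. A combinatorial look at arches

A returning walk need not revisit any vertex before its last step, so we cannot decompose it into smaller closed walks. We use the following pieces instead.

A word is an *arch* if there is a vertex $o$, called a *witness*, such that the distance from $o$ along its walk is minimal at both ends. The definition is invariant under translation. Every closed word is an arch, with its starting point as witness.

Since the graph is bipartite, the distances from $o$ along an arch form a staircase walk. Splitting at its first return to the initial height writes every nonempty arch as
$$sAs'B,\qquad s,s'\in S,\quad A,B\text{ arches}.\tag{3}$$

### 4.1. The ends of an arch are usually close

**Lemma 4.1** *Let $w$ be an arch from $x$ to $y$, and let $c$ be the midpoint of a geodesic from $x$ to $y$. Every vertex of the arch is at distance at least $r(w)/2-2\delta$ from $c$. In particular, $r(w)=O(\log(|w|+2))$.*

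**Proof.** Put $r=r(w)$, which is even, and $h=d(o,x)=d(o,y)$. By (H1), $c$ is within $\delta$ of a vertex on a geodesic from $o$ to one of the ends. That vertex is at distance at least $r/2-\delta$ from this end. Hence $d(o,c)\le h-r/2+2\delta$, while the arch stays at distance at least $h$ from $o$. The last assertion follows from (H2). □

For $1/2\le z<1$, let $G_z(x,u)$ be the sum of $z^{|w|}\mathrm{wt}(w)$ over walks from $x$ to $u$. It is symmetric in $x,u$. Prefixing a geodesic shows that
$$G_z(y,u)\le(2\beta)^{d(x,y)}G_z(x,u).\tag{4}$$

The next lemma is a relative form of theorem 3.2(ii), obtained by an argument of the type used for Ancona's inequalities in [10].

**Lemma 4.2** *There are numbers $\zeta_a$, with $K^a\zeta_a\to0$ for every $K$, such that the following holds. Let $x=u_0,\dots,u_L=u$ be a geodesic, and let $a\le L$. The walks that avoid $B(u_a,a/10)$ contribute at most $\zeta_aG_z(x,u)$ to $G_z(x,u)$.*

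**Proof.** We may assume that $a$ is large. Put $B_i=B(u_i,i/10)$. Given a walk avoiding $B_a$, let $i\ge a$ be the largest index for which it avoids $B_i$. If $2i\le L$, let $y$ be its first vertex in $B_{2i}$. Otherwise let $y=u$. In both cases $d(x,y)\le3i$.

There is a geodesic from $x$ to $y$ containing a vertex $v$ within $\delta$ of $u_i$. This is immediate in the second case. In the first it follows from (H1), since $u_i$ is at distance at least $4i/5$ from a geodesic between $u_{2i}$ and $y$.

Put $t=\lfloor i/20\rfloor$. Then $B(v,t)\subseteq B_i$, and both $d(x,v)$ and $d(v,y)$ lie in $[t,3i]\subseteq[t,100t]$. Apply theorem 3.2(ii) to the walk up to $y$, and (4) to the remainder. Summing over $i$ and $y$ bounds the contribution by
$$G_z(x,u)\sum_{i\ge a}(|S|+1)^{3i}(2\beta)^{3i}K_1^{-\lfloor i/20\rfloor}.$$
Here $K_1$ is arbitrary, provided $a$ is large enough in terms of $K_1$. □

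From now on fix $K=(8\beta^2)^3$, and define
$$\omega(w)=K^{r(w)}\mathrm{wt}(w),\qquad f_a=\sum_{w\text{ an arch},\ |w|=a}\omega(w).$$
The factor $K^{r(w)}$ will pay for the short word left behind when an arch is removed.

**Lemma 4.3** *For $M\ge2$ we have $\sum_{a\le M}(a+1)f_a\le C\sqrt M$. In particular, $\sum_af_a<\infty$.*

**Proof.** Fix $y$ with $|y|=r$. An arch $w$ from $e$ to $y$ has $|w|+1$ times at which it can be split into two walks. We sum over the splitting vertex $u$.

Let $c$ be the midpoint of a geodesic from $e$ to $y$. By (H1), $c$ is within $\delta$ of a vertex $v$ on a geodesic from $e$ to $u$ or from $y$ to $u$. The distance $a$ from the start of this geodesic to $v$ is within $\delta$ of $r/2$. These choices depend only on $y$ and $u$.

By lemma 4.1, every arch from $e$ to $y$ stays at distance at least $r/2-3\delta$ from $v$. For large $r$ this exceeds $a/10$, so lemma 4.2 applies to one of the two parts, reversed if necessary. Thus
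$$\sum_{w\text{ an arch from }e\text{ to }y}(|w|+1)z^{|w|}\mathrm{wt}(w)\le\zeta'_r\sum_uG_z(e,u)G_z(u,y),$$
where $\zeta'_r$ decays faster than every exponential. For small $r$ we take $\zeta'_r=1$.

By Cauchy–Schwarz, translation invariance and theorem 3.2(i), the last sum is at most
$$\sum_uG_z(e,u)^2=\sum_m(m+1)W_m(e)(z/\beta)^m\le C(1-z)^{-1/2}.$$
Multiply by $K^r$, sum over $y$, and take $z=1-1/M$. This proves the first assertion. The second follows by summing over dyadic ranges of $a$. □

### 4.2. Minimal arches

Call an arch $J$ *$m$-minimal* if $|J|\ge m$ and it has a factorization (3) with $|A|,|B|<m$. Then $|J|\le2m$. Every arch of length at least $m\ge1$ has an $m$-minimal factor: apply (3) repeatedly, passing to $A$ or $B$ as long as one of them has length at least $m$.

**Lemma 4.4** *For each $j\ge2$ there is an integer $m_j\in[2^j,2^{j+1})$ such that*
$$\sum_{J\ m_j\text{-minimal}}\omega(J)\le C\,2^{-j}.$$

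**Proof.** Let $\Phi(m)$ be the sum of $\omega$ over $m$-minimal arches. Since $r(sAs'B)\le r(A)+r(B)+2$,
$$\Phi(m)\le C\sum_{a\le a'<m\le a+a'+2}f_af_{a'}.$$
Put $M=2^j$ and sum over $M\le m<2M$. A pair $(a,a')$ occurs for at most $a+2$ values of $m$, and only if $M/4\le a'\le2M$. Lemma 4.3 gives
$$\sum_{M\le m<2M}\Phi(m)\le C\Big(\sum_{a\le2M}(a+2)f_a\Big)\Big(\sum_{M/4\le a'\le2M}f_{a'}\Big)=O(M^{1/2})\,O(M^{-1/2}).$$
One of these $M$ terms is therefore $O(1/M)$. □

## 5. A multiscale decomposition

**Theorem 5.1** *To each arch $w$ one can assign a sequence $\mathrm{Path}(w)$ of words, leading by reductions from $w$ to a taut word $w^*$, with the following properties.*

*(i) For every word $\eta$ and every $m\ge2$, at most $m^C\beta^{m-|\eta|}$ arches of length $m$ have $\eta$ on their path.*

*(ii) The number of visits of a word on $\mathrm{Path}(w)$ to any vertex exceeds that of $w$ by at most $C\log(|w|+2)$.*

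### 5.1. The procedure

Using lemma 4.1, fix $L_0\ge32$ so that every arch $J$ with $|J|>L_0/16$ satisfies $3r(J)+6\delta\le|J|/2$. Fix a witness for each arch. All other choices below are made by an arbitrary fixed rule.

If $|w|\le L_0$, apply reductions until the word is taut. Otherwise choose $j$ with $2^{j+3}\le|w|<2^{j+4}$, and write $w=w_1Jw_2$ with $J$ an $m_j$-minimal arch. Then
$$|w|/16<|J|\le|w|/2.$$
Heights will be measured from the witness of $w$, and $h$ denotes the height of the ends of $w$.

**Shrinking $w$:**

1. Follow $\mathrm{Path}(J)$ in place, reaching $w_1J^*w_2$.
2. If $J^*$ stays above height $h$, then $A=w_1J^*w_2$ is an arch; follow $\mathrm{Path}(A)$ and stop. Otherwise cut $J^*$ at its first and last visits to height $h$, writing $J^*=YXY'$. Then $A=w_1Y$ and $B=Y'w_2$ are arches. Follow $\mathrm{Path}(A)$ in place, reaching $A^*XB$.
3. Follow $\mathrm{Path}(B)$ in place, reaching $A^*XB^*$.
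4. Apply reductions until the word is taut.

By (2) and the choice of $L_0$, we have $|J^*|\le|J|/2$. Hence $J$, $A$ and $B$ all have length at most $\frac{31}{32}|w|$, and the recursion is well defined.

### 5.2. Bounding the congestion

We cannot afford to specify the exact position of each arch in the recursion. We therefore count arches together with their surroundings, and specify positions only to the accuracy of the current scale.

For a word $\eta$ and real numbers $p$ and $L\ge1$, let $\mathrm{Pre}(\eta,p,L)$ be the set of words $U$ that can be written as $U=PwQ$, where

- $w$ is an arch with $|w|\le L$,
- $p\le|P|\le p+L$, and
- $\eta=Pw^\circ Q$ for some $w^\circ\in\mathrm{Path}(w)$.

Each word is counted once, however many such factorizations it has. Put
$$\Lambda(L)=\sup_{\eta,p}\frac{\mathrm{wt}(\mathrm{Pre}(\eta,p,L))}{\mathrm{wt}(\eta)}.$$
This is finite, since $U$ is determined by $\eta$, $|P|$, $w$ and $w^\circ$.

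**Lemma 5.2** *If $L'=\frac{31}{32}L\ge L_0$, then $\Lambda(L)\le C\Lambda(L')+C$.*

**Proof.** Fix $\eta$ and $p$, and let
$$\mathcal U=\bigcup_{i=0}^2\mathrm{Pre}(\eta,p+iL',L').$$
The three ranges of starting positions cover $[p,p+2L]$, and $\mathrm{wt}(\mathcal U)\le3\Lambda(L')\,\mathrm{wt}(\eta)$.

Consider $U=PwQ\in\mathrm{Pre}(\eta,p,L)$. If $|w|\le L'$, then $U\in\mathcal U$. Otherwise the index $j$ used for $w$ takes one of at most two values, each with $2^j\ge L/32$. By lemmas 4.4 and 4.3, the sums over all possible $J$, $A$ and $B$ satisfy
$$\sum_J\omega(J)\le C/L,\qquad\sum_A\omega(A)\le C,\qquad\sum_B\omega(B)\le C.\tag{5}$$
Also, by (2) and the choice of $K$, every arch $V$ satisfies
$$(8\beta^2)^{|V^*|}\,\mathrm{wt}(V)\le C\omega(V).\tag{6}$$
We distinguish the step in which $w^\circ$ occurs.

*Step 1.* The word $\eta$ arises from $U$ by partly shrinking $J$, which starts in $[p,p+2L]$. So $U\in\mathcal U$.

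*Step 2.* The word $U'=Pw_1J^*w_2Q$ belongs to $\mathcal U$, since $\eta$ arises from it by partly shrinking $A$. We recover $U$ from $U'$, the arch $J$, and the position of $J^*$. By (5) and (6), these words $U$ have total weight at most
$$\mathrm{wt}(\mathcal U)\,(2L+1)\sum_J\beta^{|J^*|}\mathrm{wt}(J)\le C\,\mathrm{wt}(\mathcal U).$$

*Step 3.* The word $U''=PA^*XBQ$ belongs to $\mathcal U$. From $U''$, $|P|$ and $A$ we recover $U'$. In $U'$, the factor $J^*$ starts at position $|P|+|A|-|Y|$. Thus $J$ and $|Y|\le|J^*|$ then determine $U$. Only one of the specified positions has a range of order $L$, so the total weight is at most
$$\mathrm{wt}(\mathcal U)\,(L+1)\sum_A\beta^{|A^*|}\mathrm{wt}(A)\sum_J(|J^*|+1)\beta^{|J^*|}\mathrm{wt}(J)\le C\,\mathrm{wt}(\mathcal U).$$

*Step 4.* Put $T=|A^*|+|J^*|+|B^*|$. We recover $U$ from $\eta$, $|P|$, the arches $A,J,B$, and the three numbers $|Y|,|X|,|w^\circ|$. These numbers have at most $(T+1)^3\le8^T$ possible values. Moreover,
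$$|U|-|\eta|=|w|-|w^\circ|\ge|A|+|J|+|B|-2T.$$
By (5) and (6), the total weight is at most
$$C\,\mathrm{wt}(\eta)\,(L+1)\sum_{A,J,B}\omega(A)\omega(J)\omega(B)\le C\,\mathrm{wt}(\eta).$$

Adding the cases proves the lemma. □

**Proof of theorem 5.1.** Applying lemma 5.2 a logarithmic number of times gives $\Lambda(m)\le m^{O(1)}$. The arches counted in (i) belong to $\mathrm{Pre}(\eta,0,m)$ and each has weight $\beta^{-m}$. This proves (i).

For (ii), let $v(L)$ be the largest excess of visits over arches of length at most $L$. The taut words $J^*$ and $A^*$ each visit a vertex at most once. So the excess in steps 1–3 is at most $2+v(\frac{31}{32}L)$. In step 4 the entire word has length $O(\log L)$, by (2) and lemma 4.1. Therefore
$$v(L)\le\max\{2+v(\tfrac{31}{32}L),\ C\log L\}$$
for $L>L_0$, which gives (ii). □

## 6. Mixing of returning walks

Take $\kappa=8\delta+2$. For even $m$, let $Z_m=\sum_{\gamma\in\Omega_m(e)}\lambda^{N(\gamma)}$.

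**Lemma 6.1** *For even $l,m\ge0$,*
$$Z_lZ_m\le Z_{l+m},\qquad\beta^m\le C(m+1)^{3/2}Z_m,\qquad Z_{m+2}\le C(m+1)Z_m.$$

**Proof.** The first inequality follows by concatenation. Under the uniform measure, the mean of $N$ is at most $\sum_tW_t(e)W_{m-t}(e)/W_m(e)$, which is bounded by theorem 3.2(i). Jensen's inequality then gives $Z_m\ge W_m(e)/C$, and the second inequality follows. For the third, apply one reduction to a closed word of length $m+2$ and pad it to length $m$. This map is $O(m+1)$-to-one and changes $N$ by $O(1)$. □

Split $\gamma\in\Omega_n(e)$ at its visits to $e$. Shrink the resulting excursions one after another, from left to right, using theorem 5.1. Each shrinks to the empty word. Call the whole sequence $\mathrm{Track}(\gamma)$.

**Lemma 6.2** *For every closed word $\eta$ of length at most $n$,*
$$\sum_{\gamma\in\Omega_n(e):\ \eta\in\mathrm{Track}(\gamma)}\lambda^{N(\gamma)}\le n^{O(1)}Z_{n-|\eta|}\,\lambda^{N(\eta)}.$$

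**Proof.** Write $\gamma=PEQ$ and $\eta=E^\circ Q$, where $E$ is the excursion being shrunk and $E^\circ\in\mathrm{Path}(E)$. Fix $|E^\circ|$ and $|E|$, at a cost of $O(n^2)$. This determines $E^\circ$, $Q$ and $|P|$.

The sum over $P$ contributes $Z_{|P|}$. By theorem 5.1(i) and lemma 6.1, there are at most $n^{O(1)}Z_{|E|-|E^\circ|}$ choices of $E$. By theorem 5.1(ii), $N(E^\circ)=O(\log n)$, so $\lambda^{1+N(Q)}\le n^{O(1)}\lambda^{N(\eta)}$. Finally, $Z_{|P|}Z_{|E|-|E^\circ|}\le Z_{n-|\eta|}$. □

**Proof of theorem 1.1.** For $0\le x\le n$, let $\gamma[x]$ be the first word on $\mathrm{Track}(\gamma)$ of length at most $x$. Its length exceeds $x-\kappa$. To join $\gamma$ to $\gamma'$, pass through the concatenations
$$\gamma[n-x]\,\gamma'[x],\qquad\gamma[n-x-1]\,\gamma'[x],\qquad\gamma[n-x-1]\,\gamma'[x+1]$$
for $x=0,\dots,n-1$. All have length between $n-2\kappa$ and $n$. Consecutive ones are equal or differ by one reduction. Pad them and join them by lemma 2.1. The resulting path has polynomial length.

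A state on this path determines the pair $(\eta,\eta')$ in an adjacent concatenation $\eta\eta'$, up to $n^{O(1)}$ choices. Its number of returns is $N(\eta)+N(\eta')+O(1)$. By lemma 6.2, the pairs $(\gamma,\gamma')$ giving rise to $(\eta,\eta')$ have total probability at most
$$n^{O(1)}\frac{Z_{n-|\eta|}Z_{n-|\eta'|}}{Z_n}\cdot\frac{\lambda^{N(\eta)+N(\eta')}}{Z_n}.$$
Since $n\le2n-|\eta|-|\eta'|\le n+2\kappa$, lemma 6.1 bounds the first fraction by $n^{O(1)}$. This proves (1). □

## 7. Mixing of walks between two points

Now let $\pi$ be uniform and $|g|\le(1-\varepsilon)n$. We may assume that $n$ is large. Shrinking an entire walk would leave a long taut word and could cause exponential congestion. Instead, we exchange two walks piece by piece along a geodesic, keeping their total length balanced.

Set
$$\sigma=\varepsilon/6,\qquad b=\lceil\delta\log_2(2n)\rceil+2,\qquad n_1=n-500b.$$
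Choose $\kappa$ so that the fraction in (H3) is at least $1-\sigma/4$. For large $n$ we have $\kappa\le b\le n$.

### 7.1. Making room

**Lemma 7.1** *Every $\gamma\in\Omega_n(g)$ can be brought to length at most $n_1$ by reductions inside one factor of length $O(\log n)$.*

**Proof.** Put $q=\lceil500b/\sigma\rceil$. Then $q\ge4\delta/\sigma$, and $n\ge2q/\sigma$ for large $n$. Let $x_i=\gamma(iq)$ for $0\le i\le n/q$.

Suppose that $d(x_{i-1},x_{i+1})>2q(1-\sigma)$ for every interior index $i$. Then consecutive points are at distance at least $q(1-2\sigma)$, and $(x_{i-1}|x_{i+1})_{x_i}\le\sigma q$. We claim that
$$(x_0|x_{i+1})_{x_i}\le\sigma q+\delta.$$
This holds for $i=1$. If it holds for $i-1$, then
$$(x_0|x_{i-1})_{x_i}=d(x_{i-1},x_i)-(x_0|x_i)_{x_{i-1}}\ge q(1-3\sigma)-\delta>\sigma q+\delta,$$
and (H1) gives the claim for $i$.

The distance from $x_0$ therefore grows by at least $q(1-5\sigma)$ with each index. This gives $|g|>(1-5\sigma)n-2q\ge(1-\varepsilon)n$, a contradiction.

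Hence some factor $u$ of length $2q$ has $r(u)\le2q(1-\sigma)$. Reduce it until it is taut. By (H3), its new length is at most
$$\frac{2q(1-\sigma)+2\delta}{1-\sigma/4}\le2q-\sigma q\le 2q-500b.\qquad\square$$

Pad the resulting word to length $n_1$, and call it $\hat\gamma$. There are polynomially many words of length $O(\log n)$, so the map $\gamma\mapsto\hat\gamma$ is $n^{O(1)}$-to-one.

### 7.2. Exchanging two walks

In this subsection $\gamma,\gamma'\in\Omega_{n_1}(g)$.

**Lemma 7.2** *There are times $0=t_0\le\dots\le t_M=n_1$ and $0=t'_0\le\dots\le t'_M=n_1$, with $(t_i,t'_i)\ne(t_{i+1},t'_{i+1})$, such that for each $i<M$ the four points*
$$\gamma(t_i),\quad\gamma(t_{i+1}),\quad\gamma'(t'_i),\quad\gamma'(t'_{i+1})$$
*are within $7b$ of one another.*

**Proof.** Let $v_0,\dots,v_D$ be a geodesic from $e$ to $g$. Let $t_i$ be the first time at which $\gamma$ is within $b$ of some $v_j$ with $j\ge i$. These times are nondecreasing.

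Apply (H2) to $\gamma[0,t_i]$ followed by a geodesic to this $v_j$. The point $v_i$ is within $b$ of the resulting walk, but not of any $\gamma(t)$ with $t<t_i$. Thus $j-i\le2b$, and $d(\gamma(t_i),v_i)\le3b$.

Define $t'_i$ in the same way, append the pair $(n_1,n_1)$, and delete repeated pairs. □

Call the indices $0,\dots,M-1$ *slots*. Slot $i$ has two segments, $\gamma_i=\gamma[t_i,t_{i+1}]$ and $\gamma'_i=\gamma'[t'_i,t'_{i+1}]$. For each slot in order, place $|\gamma_i|$ red tokens and then $|\gamma'_i|$ blue tokens around a circle. An *arc* is an interval of this circle whose two ends lie in gaps between tokens. The next lemma is a form of the mountain climbing theorem [9].

**Lemma 7.3** *There is a sequence of $O(n^2)$ arcs, from an empty arc to the full circle, in which each step moves one end past one token. In every arc, the numbers of red and blue tokens differ by at most one.*

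**Proof.** Give the gaps heights that rise by one across a blue token and fall by one across a red token. There are two routes around the circle from a lowest gap to a highest gap.

Form a graph whose vertices are pairs of gaps of equal height, one on each route. Two pairs are adjacent if each coordinate moves by one token. If the coordinates have $u_1,u_2$ higher neighbors and $d_1,d_2$ lower neighbors on their routes, the degree is $u_1u_2+d_1d_2$.

The initial and final pairs have degree one. When both coordinates are interior, $u_i+d_i=2$ and the degree is even. When exactly one is interior, it is a local extremum, and the degree is again even. So the initial and final pairs lie in the same component. Follow a simple path between them, moving the two coordinates one at a time. □

Assign each gap to the slot of the token that follows it. Given an arc $I$, call a slot *active* if one of its gaps is an end of $I$. There are at most two active slots. Every other slot is entirely inside or entirely outside $I$.

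Let $\ell_i$ be the closed walk formed by $\gamma_i$ and a geodesic back to its start. For $x\ge0$, let $\ell_i[x]$ be the first word on $\mathrm{Path}(\ell_i)$ of length at most $x$. Define $\ell'_i$ and $\ell'_i[x]$ from $\gamma'_i$ in the same way.

The *hybrid* $H(I)$ is assembled from the following walks, in the order of their slots.

1. An inactive slot outside $I$ contributes $\gamma_i$.
2. An inactive slot inside $I$ contributes $\gamma'_i$.
3. An active slot contributes $\ell_i[x_i+7b]$, based at $\gamma(t_i)$, and then $\ell'_i[y_i+7b]$, based at $\gamma'(t'_i)$. Here $x_i$ counts its red tokens outside $I$, and $y_i$ counts its blue tokens inside $I$.

Join these walks by geodesics, beginning at $e$ and finishing at $g$. A connecting geodesic can be nonempty only next to a contribution from an active slot. So there are at most six nonempty ones, each of length at most $14b$.

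Let $F$ be the total length contributed by inactive slots. For the arcs of lemma 7.3,
$$\Big|F+\sum_{i\text{ active}}(x_i+y_i)-n_1\Big|\le1.\tag{7}$$
The length of $\ell_i[x_i+7b]$ lies between $x_i-\kappa$ and $x_i+7b$, and likewise for $\ell'_i[y_i+7b]$. Therefore $|H(I)|$ is within $113b$ of $n_1$.

A *patch* replaces a factor of length at most $50b$ by an equivalent word of length at most $50b$.

**Lemma 7.4** *In the sequence consisting of $\gamma$, the successive hybrids, and $\gamma'$, consecutive words differ by at most five patches.*

**Proof.** Suppose we treat an inactive slot by rule 3. Its segment is retained, because its closed walk is then not shrunk at all. The other closed walk is shrunk to length at most $7b$. The word changes only at the two ends of the retained segment, in factors of length at most $42b$. This takes two patches, and accounts for the first and last steps of the sequence.

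For consecutive arcs, treat by rule 3 every slot that is active for either arc. This takes at most two patches for each hybrid. The token that changes sides belongs to one of these slots, and a single $x_i$ or $y_i$ changes by one. The two resulting words therefore differ by at most one reduction, which is a patch. □

We count the pairs that use a hybrid by a complementary encoding, in the manner of Jerrum and Sinclair [11].

**Lemma 7.5** *Any word $H$ occurs as a hybrid for at most $n^{O(1)}W_n(g)$ pairs $(\gamma,\gamma')$.*

**Proof.** The inactive slots form at most three runs of consecutive indices. On each run, $H$ uses a factor of one walk and omits the corresponding factor of the other. Join the omitted factors by geodesics to obtain a walk $\xi$ from $e$ to $g$. These geodesics cross at most two active slots, so their total length is at most $14b$.

The active slots have at most four closed walks $\ell_i,\ell'_i$. Let $\Delta$ be the total length removed from them in forming $H$. This is an even nonnegative number. Their original total length exceeds that of their segments by at most $28b$. Using (7),
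$$|\xi|+\Delta\le2n_1-F-\sum_{i\text{ active}}(x_i+y_i)+42b+4\kappa\le n_1+47b\le n.$$

Specify how $H$ and $\xi$ divide into their boundedly many pieces, and the role of each piece. Specify also the original lengths of the active segments and closed walks. There are $n^{O(1)}$ possibilities, and they determine $|\xi|$ and $\Delta$.

Given these data, $\gamma$ and $\gamma'$ can be recovered from $H$, $\xi$ and the original closed walks. There are at most $W_{|\xi|}(g)$ choices of $\xi$. By theorem 5.1(i), there are at most $n^{O(1)}\beta^\Delta$ choices of the closed walks. Finally, theorem 3.2(i), concatenation and padding give
$$\beta^\Delta W_{|\xi|}(g)\le Cn^{3/2}W_\Delta(e)W_{|\xi|}(g)\le Cn^{3/2}W_n(g).\qquad\square$$

### 7.3. Mixing and counting

**Proof of theorem 1.2.** A patch $u\to u'$ can be carried out by $O(b)$ reductions and inverse reductions. First grow the closed word $u'u^{-1}$ in front of $u$, by reversing a sequence of reductions to the empty word. Then cancel $u^{-1}u$. This temporarily adds at most $100b$ letters.

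Given $\gamma,\gamma'\in\Omega_n(g)$, pass from $\gamma$ to $\hat\gamma$, then through the hybrids of $\hat\gamma$ and $\hat\gamma'$, and finally from $\hat\gamma'$ to $\gamma'$. In the middle stage, every word has length at most
$$n_1+113b+250b+100b\le n.$$
Padding and lemma 2.1 turn this sequence into a path of $\mathcal M_k$ of polynomial length.

Every state on the path is obtained from $\gamma$, $\gamma'$ or a hybrid by replacing $O(1)$ factors of length $O(\log n)$ with words of length $O(\log n)$. Given the state, there are thus $n^{O(1)}$ possibilities for that word.

If the word is $\gamma$ or $\gamma'$, it accounts for $W_n(g)$ pairs. If it is a hybrid, it accounts for $n^{O(1)}W_n(g)$ pairs, by lemma 7.5 and because $\gamma\mapsto\hat\gamma$ is $n^{O(1)}$-to-one. This proves (1), and theorem 3.1 completes the proof. □

**Proof of corollary 1.3.** We use the reduction from counting to sampling of [12], working in the bipartite graph of section 2. A geodesic word for $g$ can be computed in polynomial time, since hyperbolic groups are shortlex automatic [8]. Padding it gives a starting state.

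Let $s$ be its first letter, or any letter if $g=e$. A uniform walk in $\Omega_n(g)$ begins with $s$ with probability $W_{n-1}(s^{-1}g)/W_n(g)$. This probability is at least $n^{-O(1)}$, because section 7.1 gives
$$W_n(g)\le n^{O(1)}W_{n_1}(g)\le n^{O(1)}W_{n-2}(g)\le n^{O(1)}W_{n-1}(s^{-1}g).$$
By theorem 1.2, we can estimate it to any inverse polynomial relative error in polynomial time.

For $n\ge3$, the pair $(s^{-1}g,n-1)$ again satisfies the hypothesis on the endpoint. Continue until the length is bounded, count the remaining walks directly, and multiply the estimated ratios. □

### 7.4. The role of the hypotheses

Theorem 1.2 does not extend to all endpoints. In the free group on $a,b,c$, take $S=\{a,c,ab,ba,ca,ac\}^{\pm1}$ and $g=c(ab)^mac$. A word of $m+2$ generators representing $g$ has no cancellation and uses exactly one single-letter generator, which must be $c$. So $\Omega_{m+2}(g)$ consists of
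$$c\cdot(ab)^m\cdot(ac)\qquad\text{and}\qquad(ca)\cdot(ba)^m\cdot c.$$
These walks share no interior vertex, and $\mathcal M_k$ is disconnected when $m+2>k$.

Theorem 1.1 does not extend to all finitely presented groups. Any two states are within $2\tau(1/4)$ transitions of each other, and each transition applies one relation of bounded length. Rapid mixing therefore forces a polynomial Dehn function. In particular, it fails for every $k$ in the Baumslag–Solitar group $BS(1,2)$, whose Dehn function is exponential. Our argument leaves open which other groups with polynomial Dehn function have rapidly mixing returning walks.
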